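# An Elementary Proof of Global Convergence for a Single Source Localization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luke, Sabach, Teboulle and Zatlawey proposed an alternating direction method of multipliers for the single source localization problem with positive range measurements. They proved that, when every penalty parameter exceeds 2, the iterates converge from any initial point to a critical point of the augmented Lagrangian. Their proof rests on the Kurdyka-Łojasiewicz theory of nonsmooth functions. We give a short, self-contained proof that needs neither this theory nor any semialgebraic geometry. The constraints are absorbed into one quartic polynomial, and the required gradient inequality for polynomials is proved by computing a trace. The proof covers all positive penalty parameters whose reciprocals have mean less than 1. An example shows that convergence can fail when the mean equals 1.

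**Keywords:** Single source localization, method of multipliers, nonconvex minimization, global convergence, Łojasiewicz gradient inequality.

**AMS Subject Classification:** 90C26, 65K05, 26D10.

## 1 Introduction

Sensors at known positions $a_1,\dots,a_m\in\mathbb R^n$ report noisy distances $d_1,\dots,d_m>0$ to a source whose position is sought. Under independent Gaussian errors of equal variance, a maximum likelihood estimate of this position solves

$$\min_{x\in\mathbb R^n}\ \sum_{j=1}^m\left(\|x-a_j\|-d_j\right)^2. \tag{LS}$$

This problem is neither convex nor smooth. Luke, Sabach, Teboulle and Zatlawey [14] recast it as a quadratic problem over balls and derived a multiplier method with explicit steps (Algorithm 1 below). Their main result [14, Theorem 4.1] is that, for penalty parameters $\rho_j>2$, the whole sequence of iterates converges to a critical point of the augmented Lagrangian, and so yields a critical point of the recast objective.

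The proof in [14] adapts the methodology of [2, 5]. It establishes descent and a subgradient bound for the augmented Lagrangian and studies the set of cluster points. It then invokes the nonsmooth Kurdyka-Łojasiewicz (KL) theorem [4] and the uniformization lemma of [5]. The closest later results known to us also depend on the nonsmooth KL theorem, namely the general theory of Lagrangian methods in [6] and the analysis of alternating minimization for network localization in [9]. That theorem extends the gradient inequality of Łojasiewicz [13], whose usual proofs use subanalytic geometry or resolution of singularities [3, 8].

Our aim is to prove the convergence theorem without this machinery. We keep the classical plan of comparing the decrease of a merit function with a gradient and then summing, which goes back to [13] and, for sequences, to [1, 2]. Two observations make the plan elementary.

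First, if the multipliers of the ball constraints are written as squares, the Lagrangian becomes a polynomial whose full gradient is controlled by the steps of the algorithm. No subgradient estimate is then needed. Second, for every nonzero polynomial $G$, the function $1/G$ is a polynomial in the variables and in the entries of $\nabla G/G$. We prove this by linear algebra. It gives a gradient inequality on any bounded set at once, so cluster sets and uniformization are not needed either. Our merit function also allows a weaker hypothesis than $\rho_j>2$, namely

$$\rho_1,\dots,\rho_m>0\qquad\text{and}\qquad \beta:=\frac1m\sum_{j=1}^m\frac1{\rho_j}<1. \tag{1.1}$$

Several ingredients have precedents. The elimination of the auxiliary variables appears in [14], and adding squared steps to a merit function is standard (see, *e.g.*, [6]). Squaring a variable to remove a sign constraint is an old device, studied in the KL setting in [15]. The gradient inequality is applied to Lagrange-type polynomials in [12]. The link between Łojasiewicz inequalities and integral dependence is classical [11], and the *statement* of our Lemma 4.1 is in substance known from that theory (see also [10, Chapter 7]). For isolated complex critical points, a proof of the gradient inequality by characteristic polynomials, in the spirit of Płoski, is given in [7]. We have not seen the trace argument below elsewhere. None of the results just mentioned is used in our proofs.

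Section 2 recalls the algorithm, and Section 3 introduces the merit function. Section 4 proves the gradient inequality and the main result (Theorem 4.1). Section 5 shows that the inequality $\beta<1$ must be strict.

Throughout, $\mathcal B$ is the closed unit ball of $\mathbb R^n$, with indicator $\delta_{\mathcal B}$, projection $P_{\mathcal B}$ and normal cone $N_{\mathcal B}$. Thus $u=P_{\mathcal B}(u+\xi)$ if and only if $u\in\mathcal B$ and $\xi\in N_{\mathcal B}(u)$. Boldface letters collect $m$ blocks, as in $\mathbf u=(u_1,\dots,u_m)$, and sums over $j$ run from 1 to $m$. The constants in $O(\cdot)$ do not depend on the iteration index $k$.

## 2 The Reformulation and the Algorithm

Put

$$\Phi(x,\mathbf s):=\sum_j\Big(\tfrac12\|x-a_j\|^2-\langle s_j,x-a_j\rangle\Big).$$

The objective that replaces (LS) in [14], and its augmented Lagrangian, are

$$F(x,\mathbf u):=\Phi\big(x,(d_1u_1,\dots,d_mu_m)\big)+\sum_j\delta_{\mathcal B}(u_j),$$

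$$L_\rho(x,\mathbf u,\mathbf v;\mathbf w):=\Phi(x,\mathbf v)+\sum_j\Big(\langle w_j,d_ju_j-v_j\rangle+\frac{\rho_j}2\|d_ju_j-v_j\|^2+\delta_{\mathcal B}(u_j)\Big).$$

Each is a polynomial plus the indicator of a convex set, so criticality (zero lies in the limiting subdifferential) means the usual first order conditions. For $F$ these are

$$\sum_j(x-a_j-d_ju_j)=0,\qquad x-a_j\in N_{\mathcal B}(u_j)\quad\text{for all }j. \tag{2.1}$$

For $L_\rho$, the derivatives in $w_j$ and $v_j$ vanish exactly when

$$v_j=d_ju_j,\qquad w_j=a_j-x\quad\text{for all }j, \tag{2.2}$$

and the remaining conditions then become (2.1).

**Algorithm 1** ([14]). Choose any $\mathbf y^0=(x^0,\mathbf u^0,\mathbf v^0;\mathbf w^0)$. For $k\ge0$, define $\mathbf y^{k+1}$ by

$$x^{k+1}=\frac1m\sum_j\big(a_j+v_j^k\big) \tag{2.3}$$

and, for each $j$,

$$u_j^{k+1}=P_{\mathcal B}\big((v_j^k-\rho_j^{-1}w_j^k)/d_j\big), \tag{2.4}$$

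$$v_j^{k+1}=d_ju_j^{k+1}+\rho_j^{-1}\big(x^{k+1}-a_j+w_j^k\big), \tag{2.5}$$

$$w_j^{k+1}=w_j^k+\rho_j\big(d_ju_j^{k+1}-v_j^{k+1}\big). \tag{2.6}$$

**Standing assumption.** Condition (1.1) holds in Sections 3 and 4. It is satisfied whenever all $\rho_j>1$, and in particular in the setting of [14].

## 3 A Merit Function for Algorithm 1

We write

$$s_j^k:=d_ju_j^k,\qquad \Delta^k:=x^k-x^{k-1},\qquad \sigma_j^k:=s_j^{k+1}-s_j^k,\qquad \eta_j^k:=v_j^{k+1}-v_j^k.$$

The multiplier of the projection (2.4) is recorded through its square root:

$$\lambda_j^k:=\max\big\{1,\ \|v_j^k-\rho_j^{-1}w_j^k\|/d_j\big\},\qquad t_j^k:=\sqrt{\rho_j(\lambda_j^k-1)}.$$

**Proposition 3.1.** *For all $k\ge2$ and all $j$,*

$$w_j^k=a_j-x^k,\qquad v_j^k=s_j^k+\rho_j^{-1}\Delta^k, \tag{3.1}$$

$$\nabla_x\Phi(x^{k+1},\mathbf s^k)=\sum_j\big(x^{k+1}-a_j-s_j^k\big)=m\beta\Delta^k, \tag{3.2}$$

$$x^{k+1}-a_j=\rho_j\eta_j^k+(t_j^k)^2s_j^{k+1},\qquad t_j^k\big(\|s_j^{k+1}\|^2-d_j^2\big)=0. \tag{3.3}$$

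*Proof.* Substituting (2.5) into (2.6) gives $w_j^k=a_j-x^k$ for $k\ge1$. Then (2.5) gives the formula for $v_j^k$ when $k\ge2$, and (2.3) gives (3.2). Step (2.4) says that $v_j^k=\lambda_j^ks_j^{k+1}+\rho_j^{-1}w_j^k$, where $\|s_j^{k+1}\|=d_j$ if $\lambda_j^k>1$. Subtracting this from (2.5) yields (3.3). $\square$

### 3.1 Properties of the Merit Function

For $k\ge2$, define

$$E_k:=\Phi(x^k,\mathbf s^k)+\frac m2\Big(\|\Delta^k\|^2+\|\Delta^{k+1}\|^2\Big).$$

**Proposition 3.2.** *For all $k\ge2$,*

$$E_k-E_{k+1}\ \ge\ \frac{1-\beta}2\Big(\sum_j\rho_j\big(\|\sigma_j^k\|^2+\|\eta_j^k\|^2\big)+m\|\Delta^k\|^2+m\|\Delta^{k+1}\|^2\Big). \tag{3.4}$$

*Moreover, $E_k$ decreases to a finite limit $E_*$, and the sequences $\{\mathbf y^k\}$ and $\{\mathbf t^k\}$ are bounded.*

*Proof.* Fix $k\ge 2$, put $p=\Delta^k$ and $q=\Delta^{k+1}$, and drop the index $k$ from $\sigma_j^k$ and $\eta_j^k$. Since $\Phi$ is quadratic in $x$ with Hessian $mI$, (3.2) gives

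$$\Phi(x^k,\mathbf s^k)-\Phi(x^{k+1},\mathbf s^k)=\frac m2\|q\|^2-m\beta\langle p,q\rangle.$$

If $t_j^k\ne0$, then $\|s_j^{k+1}\|=d_j\ge\|s_j^k\|$, so $\langle\sigma_j,s_j^{k+1}\rangle\ge0$. Also $\eta_j-\sigma_j=\rho_j^{-1}(q-p)$ by (3.1). Hence (3.3) gives

$$\begin{aligned}\Phi(x^{k+1},\mathbf s^k)-\Phi(x^{k+1},\mathbf s^{k+1})&=\sum_j\langle\sigma_j,x^{k+1}-a_j\rangle\ \ge\ \sum_j\rho_j\langle\sigma_j,\eta_j\rangle\\&=\frac12\sum_j\rho_j\big(\|\sigma_j\|^2+\|\eta_j\|^2\big)-\frac{m\beta}2\|q-p\|^2.\end{aligned}$$

When the two displays are added, the terms $\langle p,q\rangle$ cancel, and we obtain

$$E_k-E_{k+1}\ge\frac12\sum_j\rho_j\big(\|\sigma_j\|^2+\|\eta_j\|^2\big)+\frac{m(1-\beta)}2\big(\|p\|^2+\|q\|^2\big)-\frac m2\|\Delta^{k+2}\|^2.$$

By (2.3), $m\Delta^{k+2}=\sum_j\eta_j$. The Cauchy-Schwarz inequality therefore gives $m\|\Delta^{k+2}\|^2\le\beta\sum_j\rho_j\|\eta_j\|^2$, and (3.4) follows.

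Finally, completing the square and using $\|s_j^k\|\le d_j$, we have

$$E_2\ \ge\ E_k\ \ge\ \frac12\sum_j\Big(\|x^k-a_j-s_j^k\|^2-d_j^2\Big).$$

Thus $E_k$ is bounded below and $x^k$ is bounded. Then $\mathbf v^k$ and $\mathbf w^k$ are bounded by (3.1), and $\mathbf t^k$ is bounded by its definition. $\square$

## 4 Convergence Analysis

We first prove the gradient inequality for polynomials. Below, $z=(z_1,\dots,z_N)$, and $\mathbb R(z)$ is the field of rational functions in these variables.

**Lemma 4.1.** *Let $G\in\mathbb R[z]$ be nonzero, and put $g_i:=\partial_iG/G$ for $i=1,\dots,N$. Then $1/G$ is a polynomial with real coefficients in $z_1,\dots,z_N,g_1,\dots,g_N$.*

*Proof.* Suppose not. Consider the subfields of $\mathbb R(z)$ obtained by adjoining to $\mathbb R$ some (possibly none) of the $2N$ generators $z_i,g_i$. Among them, choose a maximal field $\mathbb K$ such that the ring $A:=\mathbb K[z,g]$ does not contain $1/G$.

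Every generator $h$ satisfies $P(h)\in GA$ for some nonzero $P\in\mathbb K[T]$. If $h\in\mathbb K$, take $P=T-h$. Otherwise $1/G\in\mathbb K(h)[z,g]$ by maximality, and we clear denominators. Consequently $A/GA$ has finite dimension $\ell$ over $\mathbb K$, and $\ell\ge1$ because $1\notin GA$.

Let $b_1,\dots,b_\ell\in A$ represent a basis of $A/GA$. Since $G$ is not a zero divisor, $b_1,\dots,b_\ell,Gb_1,\dots,Gb_\ell$ represent a basis of $A/G^2A$. In other words, $A/G^2A$ is free on $b_1,\dots,b_\ell$ over $\mathbb K[\varepsilon]/(\varepsilon^2)$, where $\varepsilon$ acts as multiplication by $G$. Let $Z_i+\varepsilon Z_i'$ be the matrix of multiplication by $z_i$ in this basis, with $Z_i,Z_i'\in\mathbb K^{\ell\times\ell}$. Then

$$G(Z+\varepsilon Z')=\varepsilon I.$$

The $Z_i$ are the matrices of multiplication by the $z_i$ on $A/GA$. Hence they commute, and $(\partial_iG)(Z)=0$ because $\partial_iG=Gg_i\in GA$.

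Now expand each monomial of $G(Z+\varepsilon Z')$. Every term of first order in $\varepsilon$ contains exactly one factor $Z_i'$. Under the trace, this factor can be moved cyclically to the end, and the other factors commute. Comparing coefficients of $\varepsilon$ therefore gives

$$\ell=\operatorname{tr}I=\sum_{i=1}^N\operatorname{tr}\big((\partial_iG)(Z)\,Z_i'\big)=0.$$

This is impossible, since $\mathbb K$ has characteristic zero. $\square$

**Lemma 4.2** (gradient inequality)**.** *Let $G\in\mathbb R[z]$ be nonzero and let $\Omega\subset\mathbb R^N$ be bounded. There are $\theta\in[1/2,1)$ and $C>0$ such that*

$$|G|^\theta\le C\big(|G|+\|\nabla G\|\big)\quad\text{on }\Omega.$$

*Proof.* Let $r\ge2$ bound the degree of the polynomial given by Lemma 4.1. There is $C>0$ such that, at all points of $\Omega$ where $G\ne0$,

$$1/|G|\le C^r\big(1+\|\nabla G\|/|G|\big)^r.$$

Take $r$-th roots and multiply by $|G|$ to get the claim with $\theta=1-1/r$. Where $G=0$, it is trivial. $\square$

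The main result follows by applying Lemma 4.2 to a single quartic polynomial.

**Theorem 4.1** (global convergence)**.** *Let $a_j\in\mathbb R^n$ and $d_j>0$, and assume (1.1), as is the case when all $\rho_j>2$. For every initial point $\mathbf y^0$, the sequence $\{\mathbf y^k\}$ generated by Algorithm 1 has finite length and converges to a critical point $(x^*,\mathbf u^*,\mathbf v^*;\mathbf w^*)$ of $L_\rho$. The pair $(x^*,\mathbf u^*)$ is a critical point of $F$.*

*Proof.* For $k\ge2$, put

$$e_k:=E_k-E_*,\qquad \gamma_k:=\sqrt{e_k-e_{k+1}}.$$

By Proposition 3.2, $e_k$ decreases to zero, so $\gamma_k\to0$, and

$$\sigma_j^k,\quad\eta_j^k,\quad\Delta^k,\quad\Delta^{k+1},\quad\Delta^{k+2}=\frac1m\sum_j\eta_j^k\qquad\text{are all }O(\gamma_k). \tag{4.1}$$

Consider the polynomial

$$G(x,\mathbf s,\mathbf t):=\Phi(x,\mathbf s)+\frac12\sum_jt_j^2\big(\|s_j\|^2-d_j^2\big)-E_*$$

along the bounded sequence $z^k:=(x^{k+1},\mathbf s^{k+1},\mathbf t^k)$. By (3.2) and (3.3),

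$$\nabla_xG(z^k)=m\beta\Delta^k-\sum_j\sigma_j^k,\qquad\nabla_{s_j}G(z^k)=-\rho_j\eta_j^k,\qquad\partial_{t_j}G(z^k)=0,$$

and

$$G(z^k)=\Phi(x^{k+1},\mathbf s^{k+1})-E_*=e_k-\gamma_k^2-\frac m2\Big(\|\Delta^{k+1}\|^2+\|\Delta^{k+2}\|^2\Big).$$

So (4.1) gives $\|\nabla G(z^k)\|=O(\gamma_k)$ and $G(z^k)=e_k+O(\gamma_k^2)$. Apply Lemma 4.2 with $\Omega=\{z^k:k\ge2\}$. Since $\tau\mapsto\tau^\theta$ is subadditive and $2\theta\ge1$,

$$e_k^\theta\le|G(z^k)|^\theta+O(\gamma_k^{2\theta})=O(e_k+\gamma_k).$$

As $e_k\to0$ and $\theta<1$, the term $O(e_k)$ can be absorbed on the left. Hence there is $M>0$ with $e_k^\theta\le M\gamma_k$ for all large $k$. For such $k$,

$$\gamma_k\le M\int_{e_{k+1}}^{e_k}\tau^{-\theta}\,d\tau.$$

Indeed, this is trivial if $\gamma_k=0$, and otherwise $\gamma_k=(e_k-e_{k+1})/\gamma_k\le M(e_k-e_{k+1})e_k^{-\theta}$. The integrals are over adjacent intervals and $\tau^{-\theta}$ is integrable at zero, so $\sum_k\gamma_k<\infty$.

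By (4.1) and (3.1), $\|\mathbf y^{k+1}-\mathbf y^k\|=O(\gamma_k)$. Thus $\{\mathbf y^k\}$ has finite length and converges to some $(x^*,\mathbf u^*,\mathbf v^*;\mathbf w^*)$. Letting $k\to\infty$ in (3.1) gives (2.2). Letting $k\to\infty$ in (2.3) and (2.4) then gives

$$\sum_j\big(x^*-a_j-d_ju_j^*\big)=0,\qquad u_j^*=P_{\mathcal B}\Big(u_j^*+\frac{x^*-a_j}{\rho_jd_j}\Big),$$

which is (2.1). So the limit is critical for $L_\rho$, and $(x^*,\mathbf u^*)$ is critical for $F$. $\square$

## 5 A Numerical Example

The experiments in [14] indicate that Algorithm 1 can perform well with $\rho_j=1$, that is, with $\beta=1$. The following exact computation shows that convergence is nevertheless not guaranteed at this value.

Take $m=n=1$, $a_1=0$, $d_1=3$ and $\rho_1=1$, and start from $\mathbf y^0=(3,1,4;-3)$. As long as $v^k-w^k\ge3$, steps (2.3)–(2.6) read

$$x^{k+1}=v^k,\qquad u^{k+1}=1,\qquad v^{k+1}=3+x^{k+1}+w^k,\qquad w^{k+1}=-x^{k+1}.$$

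| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x^k=-w^k$ | 3 | 4 | 4 | 3 | 2 | 2 | 3 |
| $v^k$ | 4 | 4 | 3 | 2 | 2 | 3 | 4 |

Table 1: A periodic orbit of Algorithm 1 with $\beta=1$.

The inequality $v^k-w^k\ge3$ holds in every column of Table 1, and $\mathbf y^6=\mathbf y^0$. The sequence has period six, so the condition $\beta<1$ in Theorem 4.1 cannot be relaxed to $\beta\le1$.
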